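# Kernelization with many solutions, when and at what price?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Warmuth, Kotłowski and Zhou characterized kernelizable linear algorithms for vector and matrix instances under the assumption of a unique solution, and left non-unique solutions as their main open problem. We remove the assumption in finite dimension. For an arbitrary rotationally invariant problem, we bound the number of vectors that must be adjoined to the instances in order to express a solution. For given instances, the bound depends only on the top degree $h$ of the mod 2 cohomology of the solution set, and it is optimal for every $h$. If the instances span a subspace of codimension $d$ and $h<d-1$, then no vector needs to be adjoined, and the solutions in kernel form have the same cohomology as the full solution set. The threshold $d-1$ is sharp. No convexity, monotonicity or continuity is assumed.

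*Keywords:* Kernelization, rotational invariance, Representer Theorem, non-unique solutions, Smith theory.

## 1. Introduction

A learner that touches its instances only through dot products can be run in a very large feature space at the cost of evaluating a kernel. Warmuth, Kotłowski and Zhou [WKZ14] determined which linear learners have this property. Let the columns of $X$ and $Y$ be the left and right instances. Their main theorems say that kernelizability is equivalent to rotational invariance, and also to the weight having the *kernel form*

$$w=Xc,\qquad W=XCY',\qquad W=XCX'+cI \tag{1.1}$$

for vector, asymmetric and symmetric instances, respectively, with coefficients determined by the labels and the kernel matrices. These theorems concern one weight per example sequence. They therefore apply to an invariant optimization problem when its minimizer is unique, or when an invariant tie-breaking rule is already available.

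Without uniqueness, (1.1) can fail. Minimize $\sum_t(w'x_t)^2$ over unit vectors $w$. If the span of the instances has codimension $d\ge1$, then the solutions form a sphere $S^{d-1}$, and none has kernel form. However, adjoining one suitable column to $X$ repairs this. We call the number of columns that must be adjoined the *excess* of a weight. For asymmetric instances the excess and the codimension are pairs, with one entry for each side.

The goal of this paper is to determine how much excess non-uniqueness can force. We give each value $e$ of the excess a *price*:

| Instances | Price $\pi(e)$ |
|---|---|
| vectors | $\pi(0)=0,\quad\pi(1)=d-1$ |
| asymmetric matrices | $e_1(d_1-e_1)+e_2(d_2-e_2)+\binom{\max(e_1,e_2)}2$ |
| symmetric matrices | $e(d-e)$ for $e\le d/2$ (Definition 2.7 covers all $e$) |

Let $h$ be the largest degree in which the solution set has nonzero mod 2 cohomology. Informally, $h$ is the dimension of its highest-dimensional hole. We prove that **every rotationally invariant problem has a solution of price at most $h$** (Theorems 2.6 and 2.8). No price can be increased: every excess $e$ that occurs at all is forced by some problem with $h=\pi(e)$.

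Every nonzero excess costs at least $d-1$. So when $h<d-1$ we recover the conclusion of [WKZ14], and we show in addition that restricting to kernel form preserves the cohomology of the solution set. A unique solution has $h=0$, as does any contractible solution set, whereas $d$ is at least the feature dimension minus the number of examples. For large feature dimension the condition $h<d-1$ is also necessary for the cohomology to be preserved.

### Relationship to previous work

The vector case of (1.1) goes back to [WV05]. Later descriptions of orthogonally equivariant maps, for vectors [VHS+21] and tensors [GTM+24], also concern single-valued maps.

Representer Theorems [KW71, SHS01] allow several minimizers, but assume that projecting onto the span of the data does not increase the regularizer. This line includes the matrix and tensor versions [ABEV09, SDS13] and the characterizations of admissible regularizers [AMP09, DS12, AD14]. Orthonormality constraints are treated in [EFG23], and additional orthogonal vectors are used for one nonconvex loss in [MST26]. We assume nothing about the objective except invariance.

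Two special cases of our existence statement follow from classical arguments. A closed convex solution set contains a solution in kernel form, by averaging over rotations. For asymmetric instances the same holds for acyclic solution sets, by Smith's fixed point theorem [Bre72]. Neither argument reaches $h>0$.

Our proofs borrow several ideas from transformation groups. Smith theory is applied to rank strata of $O(n)$-manifolds in [DHM80]. Lemma 2.4 adapts the device of Atiyah and Bott [AB83] and Duflot [Duf83], also used in [Sym10], in which an Euler class forces the connecting maps of a stratification to vanish. Formula (2.5) is an analogue of Davis's formula for reflection groups [Dav87]. We know of no earlier statement of Theorems 2.6 and 2.8, or of the threshold $d-1$.

### Outline of the paper

Section 2 proves the bounds on the excess. Section 3 turns them into Representer Theorems and kernelizable algorithms. Section 4 gives examples, and Section 5 lists open problems. The appendix determines the tensor instances to which the results extend.

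## 2. Kernelization via the topology of the solution set

An example sequence $\mathcal S$ lists $T\ge1$ labels together with vectors $x_t\in\mathbb R^n$, and in the asymmetric case also vectors $y_t\in\mathbb R^m$. A prime denotes transposition. A *rotation* $g$ is an orthogonal matrix $U$, or in the asymmetric case a pair $(U,V)$. It sends $x_t$ to $Ux_t$ and $y_t$ to $Vy_t$, and keeps the labels. In the three cases it sends weights to $Uw$, $UWV'$ and $UWU'$. In the last case the weights are symmetric matrices.

**Definition 2.1.** A *problem* $\mathcal P$ assigns to each sequence $\mathcal S$ a nonempty set $\mathcal P(\mathcal S)$ of weights, called *solutions*. It is *rotationally invariant* if $\mathcal P(g\mathcal S)=g\mathcal P(\mathcal S)$ for all $g$ and $\mathcal S$.

Examples are the minimizers, the approximate minimizers and the stationary points of an invariant objective, whenever they exist.

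Fix $\mathcal S$ and let $G$ be the group of rotations that fix it. If $\mathcal P$ is invariant, then $\mathcal P(\mathcal S)$ is $G$-invariant. Conversely, every nonempty $G$-invariant set $Z$ is the solution set of an invariant problem: put $\mathcal P(g\mathcal S)=gZ$, and assign $\{0\}$ to all other sequences.

We write $H^*$ for sheaf cohomology with coefficients in the field $\mathbb F$ of two elements. It agrees with Čech cohomology, and on semialgebraic sets with singular cohomology. All our spaces, including orbit spaces, embed in Euclidean spaces, so their cohomology vanishes in high degrees.

**Definition 2.2.** For nonempty $Z$, let $h(Z)$ be the largest $q$ with $H^q(Z)\neq0$. We call $Z$ *acyclic* if it has the cohomology of a point. A subset $Z^*$ *carries the cohomology* of $Z$ if the restriction $H^*(Z)\to H^*(Z^*)$ is an isomorphism. Such a subset is nonempty.

For a locally closed subset $A$ of an ambient space $Z$, let $\mathbb F_A$ be the constant sheaf on $A$ extended by zero, and put

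$$H^q[A]=H^q(Z;\mathbb F_A)=H^q(\bar A,\bar A\setminus A).$$

Let $h[A]$ be its top nonzero degree, or $-\infty$ if it vanishes. These groups do not change when $Z$ is replaced by a closed subset containing $A$. For compact $Z$ they are the compactly supported cohomology $H_c^*(A)$. We use three standard facts [Bre97, SS16].

**(F1)** If $A_1$ is open in $A$, there is a long exact sequence, linear over $H^*(Z)$,
$$\cdots\to H^q[A_1]\to H^q[A]\to H^q[A\setminus A_1]\xrightarrow{\ \delta\ }H^{q+1}[A_1]\to\cdots.$$
Thus a closed set $Z^*$ carries the cohomology of $Z$ iff $H^*[Z\setminus Z^*]=0$. Two open sets have a Mayer–Vietoris sequence for $H^*[\cdot]$. A class in $H^*(Z)$ that restricts to zero on $A$ annihilates $H^*[A]$.

**(F2)** If $p:Z\to Q$ is proper, then $H^*[A]=H^*(Q;Rp_*\mathbb F_A)$, and the stalk of $R^qp_*\mathbb F_A$ at $a$ is $H_c^q(A\cap p^{-1}(a))$. If $p$ maps $A$ homeomorphically onto a locally closed set, then $H^*[A]\cong H^*[p(A)]$ as $H^*(Q)$-modules.

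**(F3)** Let $K$ be compact and let $E\subseteq K$ be locally closed, both semialgebraic. In the ambient space $K\times Z$ we have $H^*[E\times A]\cong H_c^*(E)\otimes H^*[A]$ as $H^*(K)$-modules.

**Lemma 2.3.** *Let $\Gamma$ be a product of orthogonal groups that acts linearly and preserves $Z$. If it acts freely on an invariant locally closed set $A\subseteq Z$, then $h[A]=h[A/\Gamma]+\dim\Gamma$, where $A/\Gamma\subseteq Z/\Gamma$. In particular, either $H^*[A]=0$ or $h[A]\ge\dim\Gamma$.*

*Proof.* Choose a chain $1=\Gamma_0\subset\dots\subset\Gamma_s=\Gamma$ in which each step enlarges one factor $O(j-1)$ to $O(j)$. The map $Z/\Gamma_{i-1}\to Z/\Gamma_i$ is proper. Over $A/\Gamma_i$ it is a bundle with fibre $S^{j-1}$, because a free action of a compact Lie group is a principal bundle [Bre72, Ch. II]. The Gysin sequence

$$H^q[A/\Gamma_i]\to H^q[A/\Gamma_{i-1}]\to H^{q-j+1}[A/\Gamma_i]\to H^{q+1}[A/\Gamma_i]$$

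gives $h[A/\Gamma_{i-1}]=h[A/\Gamma_i]+j-1$. The increments add up to $\dim\Gamma$. □

So a piece of $Z$ made of large orbits tends to contribute cohomology of high degree. The difficulty is that contributions of different pieces might cancel in (F1). For higher order tensors they do cancel, as the appendix shows. The next lemma rules out cancellation in the top degree for pieces defined by a rank. We write $\operatorname{col}$ for the column space and identify $\mathbb R^k$ with the first $k$ coordinates of $\mathbb R^d$.

**Lemma 2.4.** *Let $d,N\ge1$, let $O(d)$ act linearly and preserve $Z$, and let $\beta:Z\to\mathbb R^{d\times N}$ be continuous with $\beta(Uz)=U\beta(z)$. Suppose that each $z\in Z$ is fixed by the reflection that is $+1$ on $\operatorname{col}\beta(z)$ and $-1$ on its orthogonal complement. Then every invariant locally closed $A\subseteq Z$ satisfies*

$$h[A]=\max_{0\le k\le d}\big(h[A_k^0]+k(d-k)\big),\qquad A_k^0=\{z\in A:\operatorname{col}\beta(z)=\mathbb R^k\}.$$

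*Proof.* Let $A_k$, $A_{\ge k}$ and $A_{>k}$ be the parts of $A$ on which $\beta$ has rank $k$, at least $k$ and more than $k$. The set $A_k$ is closed in $A_{\ge k}$, with complement $A_{>k}$. Fix $k$ and put $c=k(d-k)$. It suffices to prove

$$h[A_k]=h[A_k^0]+c\qquad\text{and}\qquad h[A_{\ge k}]=\max(h[A_k],h[A_{>k}]). \tag{2.1}$$

Part 1 proves the first identity. Part 2 shows that the top classes of a twisted version of $A_k$ are divisible by a certain class. Part 3 deduces the second identity.

*Part 1.* The group $\Gamma=O(k)\times O(d-k)$ acts freely on $O(d)\times Z$ by $\gamma(U,z)=(U\gamma^{-1},\gamma z)$. The map $\mu(U,z)=Uz$ induces a proper map $(O(d)\times Z)/\Gamma\to Z$, which takes $(O(d)\times A_k^0)/\Gamma$ homeomorphically onto $A_k$. By (F2), (F3) and Lemma 2.3,

$$h[A_k]=\dim O(d)+h[A_k^0]-\dim\Gamma=h[A_k^0]+c.$$

If $H^*[A_k^0]=0$, then $H^*[A_k]=0$, and (F1) gives the second identity. So assume $H^*[A_k^0]\ne0$.

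Let $\Omega\cong\mathbb R^c$ be the set of $k$-planes that are graphs of linear maps $B:\mathbb R^k\to\mathbb R^{d-k}$. It is the open cell of the Grassmannian. Put $A_\Omega=\{z\in A_k:\operatorname{col}\beta(z)\in\Omega\}$, which is open in $A_k$. Its complement in $A_k$ is the image of $(\Sigma\times A_k^0)/\Gamma$, where $\Sigma=\{U:U\mathbb R^k\notin\Omega\}$ is compact and has smaller dimension than $O(d)$. The same computation gives

$$h[A_k\setminus A_\Omega]<h[A_k]. \tag{2.2}$$

*Part 2.* Let $\sigma=\operatorname{diag}(I_k,-I_{d-k})$ and $M=dN$. For a $\sigma$-invariant locally closed $E\subseteq Z$, put

$$\widetilde E=(S^M\times E)\big/\big((s,z)\sim(-s,\sigma z)\big)\ \subseteq\ \widetilde Z.$$

By (F3) and Lemma 2.3, $h[\widetilde E]=h[E]+M$. Let $\tau\in H^1(\widetilde Z)$ be the pullback of the generator under the projection $\widetilde Z\to\mathbb{RP}^M$. Put $b=h[\widetilde A_k]=h[A_k^0]+c+M$. We claim that every class in $H^b[\widetilde A_k]$ is a multiple of $\tau^M$.

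The set $A_\Omega$ is $\sigma$-invariant. By (2.2) and (F1), the map $H^b[\widetilde A_\Omega]\to H^b[\widetilde A_k]$ is onto. So it is enough to prove the claim for $\widetilde A_\Omega$. Define the orthogonal matrix

$$U_B=\begin{pmatrix}I&-B'\\B&I\end{pmatrix}\begin{pmatrix}I+B'B&0\\0&I+BB'\end{pmatrix}^{-1/2}.$$

It maps $\mathbb R^k$ onto the graph of $B$, and $\sigma U_B\sigma=U_{-B}$. The set $\Theta$ of all $U_B$ is locally closed in $O(d)$, and $\mu$ maps $\Theta\times A_k^0$ homeomorphically onto $A_\Omega$.

By hypothesis, $A_k^0$ lies in the fixed set $Z^\sigma$. Let $K$ be the quotient of $S^M\times O(d)$ by $(s,U)\sim(-s,\sigma U\sigma)$, and let $\mathcal V\subseteq K$ be the image of $S^M\times\Theta$. Then $\mu$ induces a proper map $K\times Z^\sigma\to\widetilde Z$ over $\mathbb{RP}^M$, which takes $\mathcal V\times A_k^0$ homeomorphically onto $\widetilde A_\Omega$. By (F2) and (F3),

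$$H^*[\widetilde A_\Omega]\cong H_c^*(\mathcal V)\otimes H^*[A_k^0],$$

with $\tau$ acting on the first factor. The space $\mathcal V$ consists of the pairs $(s,B)$ up to a common sign, so it is a vector bundle of rank $c$ over $\mathbb{RP}^M$. By the Thom isomorphism, $H_c^*(\mathcal V)$ has a basis $\theta,\tau\theta,\dots,\tau^M\theta$ with $\deg\theta=c$. Every class of degree $b$ therefore has the form $\tau^M\theta\otimes a$. This proves the claim.

*Part 3.* On $A_{>k}$ the last $d-k$ rows of $\beta$ are not all zero, and $\sigma$ negates them. Normalizing these entries gives a map $A_{>k}\to S^{M-1}$ that takes $\sigma$ to the antipodal map. Hence on $\widetilde A_{>k}$ the class $\tau$ of the double cover is pulled back from $\mathbb{RP}^{M-1}$, and $\tau^M$ restricts to zero there. By (F1) it annihilates $H^*[\widetilde A_{>k}]$.

Consider the connecting map $\delta:H^q[\widetilde A_k]\to H^{q+1}[\widetilde A_{>k}]$. For $q=b$ it vanishes by Part 2, since $\delta(\tau^Ma)=\tau^M\delta(a)=0$. For $q>b$ its source is zero. Thus $H^b[\widetilde A_{\ge k}]$ maps onto $H^b[\widetilde A_k]\ne0$, and $H^q[\widetilde A_{\ge k}]\cong H^q[\widetilde A_{>k}]$ for $q>b$. Subtracting $M$ from the top degrees gives the second identity of (2.1). □

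### Vector and asymmetric matrix instances:

Let $L_1=\operatorname{col}X$ and $L_2=\operatorname{col}Y$ have codimensions $d_1$ and $d_2$. Let $P_i$ be the orthogonal projection onto $L_i^\perp\cong\mathbb R^{d_i}$. Then $G=O(d_1)\times O(d_2)$. Vector instances are the special case $m=1$, $L_2=\mathbb R$.

**Definition 2.5.** The *excess* of $W\in\mathbb R^{n\times m}$ is $e(W)=(\operatorname{rank}P_1W,\ \operatorname{rank}P_2W')$. The *price* of a pair $e$ with $0\le e_i\le d_i$ is

$$\pi(e)=e_1(d_1-e_1)+e_2(d_2-e_2)+\binom{\max(e_1,e_2)}2.$$

We can write $W=\widehat XC\widehat Y'$ iff $\operatorname{col}W\subseteq\operatorname{col}\widehat X$ and $\operatorname{col}W'\subseteq\operatorname{col}\widehat Y$. So the excess counts the columns that must be adjoined to $X$ and $Y$, and excess zero means kernel form. Pairs are compared coordinatewise.

**Theorem 2.6.** *Let $\mathcal P$ be a rotationally invariant problem for vector or asymmetric instances. Let $\mathcal S$ be any sequence, $Z=\mathcal P(\mathcal S)$ and $h=h(Z)$.*

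1. *Some $W\in Z$ satisfies $\pi(e(W))\le h$.*
2. *The set $Z^*=\{W\in Z: e(W)\le e\text{ for some }e\text{ with }\pi(e)\le h\}$ carries the cohomology of $Z$.*
3. *Conversely, let $e$ be the excess of any weight. There is a rotationally invariant problem with $h=\pi(e)$ all of whose solutions for $\mathcal S$ have excess $e$.*

*Proof.* Put $\beta_1(W)=P_1W$ and $\beta_2(W)=P_2W'$. The map $\beta_1$ satisfies the hypothesis of Lemma 2.4 for $O(d_1)$, because the reflection in question fixes every column of $W$. Likewise $\beta_2$ satisfies it for $O(d_2)$. Each factor of $G$ leaves the column space of the other map unchanged. We may therefore apply the lemma twice, skipping any factor with $d_i=0$. With

$$F_e=\{W\in Z:\operatorname{col}\beta_1(W)=\mathbb R^{e_1},\ \operatorname{col}\beta_2(W)=\mathbb R^{e_2}\},$$

we obtain, for every $G$-invariant locally closed $A\subseteq Z$,

$$h[A]=\max_e\big(h[A\cap F_e]+e_1(d_1-e_1)+e_2(d_2-e_2)\big). \tag{2.3}$$

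Each subgroup $O(e_i)\subseteq O(d_i)$ preserves $F_e$. It acts freely, since an element fixing $W$ fixes $\operatorname{col}\beta_i(W)=\mathbb R^{e_i}$ pointwise. If $H^*[F_e]\ne0$, Lemma 2.3 gives $h[F_e]\ge\binom{e_i}2$ for both $i$, and (2.3) with $A=Z$ gives $h\ge\pi(e)$.

Now let $Z_e$ be the set of solutions of excess $e$, and apply (2.3) to $A=Z_e$. We conclude that

$$H^*[Z_e]=0\qquad\text{whenever }\pi(e)>h.$$

List the sets $Z_e$ by increasing $e_1+e_2$. Every initial union is closed in $Z$. By (F1), if all $H^*[Z_e]$ vanished, then so would $H^*(Z)$, which is impossible. This proves statement 1. The set $Z\setminus Z^*$ is open and is a union of sets $Z_e$ with $\pi(e)>h$. By (F1) again, $H^*[Z\setminus Z^*]=0$, which is statement 2.

For statement 3, assume by symmetry that $e_1\ge e_2$. Any $W$ of excess $e$ satisfies

$$e_1\le\dim L_2+\operatorname{rank}(P_1WP_2)\le\dim L_2+e_2.$$

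So we can choose orthonormal $v_1,\dots,v_{e_1}$, the first $e_2$ in $L_2^\perp$ and the rest in $L_2$. Choose orthonormal $u_1,\dots,u_{e_1}\in L_1^\perp$, and take as solution set the $G$-orbit of $\sum_iu_iv_i'$. All its points have excess $e$.

This orbit is a bundle over the Grassmannian of $e_2$-planes in $L_2^\perp$. Its fibre is the manifold of orthonormal $e_1$-frames in $L_1^\perp$, of dimension $e_1(d_1-e_1)+\binom{e_1}2$. Hence the orbit is a closed manifold of dimension $\pi(e)$, and its mod 2 cohomology is nonzero in that degree. □

### Symmetric matrix instances:

Let $L=\operatorname{col}X$ have codimension $d$, and let $P$ project onto $L^\perp\cong\mathbb R^d$. Now $G=O(d)$. If $d=0$, every weight has kernel form, so assume $d\ge1$.

**Definition 2.7.** The *excess* of a symmetric matrix $W$ is

$$e(W)=d-\max_{c\in\mathbb R}\dim\big(L^\perp\cap\ker(W-cI)\big).$$

The *price* of $e\in\{0,\dots,d\}$ is

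$$\pi(e)=\min\ \tfrac12\Big(d^2-\sum_im_i^2\Big),$$

where the minimum is over partitions $d=\sum_im_i$ into positive integers $m_i\le\max(d-e,1)$.

We can write $W=\widehat XC\widehat X'+cI$ iff $(\operatorname{col}\widehat X)^\perp\subseteq\ker(W-cI)$. So the excess again counts the columns that must be adjoined.

The price is nondecreasing in $e$. Moving a unit from one part to another part that is at least as large increases $\sum m_i^2$. Hence for $e<d$ a minimizing partition has a part equal to $d-e$, and $\pi(e)=e(d-e)$ for $e\le d/2$.

**Theorem 2.8.** *The three statements of Theorem 2.6 hold for symmetric instances, with the excess and price of Definition 2.7.*

*Proof.* Let $j\le d$ satisfy $\pi(j)>h$, and put $R=\{W\in Z:e(W)\ge j\}$. The set $R$ is invariant. It is open in $Z$, because Grassmannians are compact, so that being scalar on some subspace of $L^\perp$ of a given dimension is a closed condition. We show that $H^*[R]=0$. For the least such $j$ this gives statement 2, and if there is no such $j$ then $Z^*=Z$. Statement 1 follows because $Z^*$ is nonempty and $\pi$ is nondecreasing.

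Part 1 reduces to block diagonal matrices. Part 2 computes their cohomology, and Part 3 shows that $H^*[R]=0$. Part 4 proves statement 3.

*Part 1.* Put $\beta(W)=P\,[\,WX,\ W^2X,\dots,W^nX\,]$. This map is equivariant because $G$ fixes $X$. The smallest $W$-invariant subspace containing $L$ is $L\oplus\operatorname{col}\beta(W)$. Since $W$ is symmetric, it commutes with the reflection in this subspace. So Lemma 2.4 applies.

Fix $k$, and put $f=d-k$ and $F=\{W\in Z:\operatorname{col}\beta(W)=\mathbb R^k\}$. The lemma for $A=Z$ gives

$$h[F]+kf\le h. \tag{2.4}$$

The lemma for $A=R$ shows that it suffices to prove $H^*[R\cap F]=0$ for each $k$.

Take as ambient space the closed set $Z^\sigma$ of solutions of the form $W_1\oplus W_2$, where $W_1$ acts on $L\oplus\mathbb R^k$ and $W_2$ acts on the remaining $\mathbb R^f$. The set $F$ is open in $Z^\sigma$, and membership in $F$ depends only on $W_1$.

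*Part 2.* Let $\lambda_1\ge\dots\ge\lambda_f$ be the eigenvalues of $W_2$. Define $p(W_1\oplus W_2)=(W_1,\lambda)$ and $Q=p(Z^\sigma)$. This is the orbit map of $O(f)$, so it is proper. For $J\subseteq\{1,\dots,f-1\}$ define the open set

$$Q_J=\{(W_1,\lambda)\in p(F):\lambda_i>\lambda_{i+1}\text{ for all }i\in J\}\subseteq Q.$$

Let $\mathrm{Fl}_J$ be the manifold of flags of subspaces of $\mathbb R^f$ with dimensions in $J$. Taking the spans of the leading $i$ eigenvectors, for $i\in J$, defines a continuous map $p^{-1}(Q_J)\to\mathrm{Fl}_J$. If $J$ is exactly the set of strict inequalities at a point, this map identifies the fibre of $p$ with $\mathrm{Fl}_J$.

We use the mod 2 Schubert basis [Ehr37, BH61]. For a permutation $\rho$ of $\{1,\dots,f\}$, let $|\rho|$ be its number of inversions and $D(\rho)$ its descent set. Then $H^*(\mathrm{Fl}_J)$ has a basis of classes $s_\rho$ of degree $|\rho|$, indexed by the $\rho$ with $D(\rho)\subseteq J$. The maps that forget subspaces of a flag pull $s_\rho$ back to $s_\rho$. For $f\le1$ there is one permutation, and the only flag manifold is a point.

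Pull $s_\rho$ back from $\mathrm{Fl}_{D(\rho)}$ to $p^{-1}(Q_{D(\rho)})$. By adjunction, this class is a morphism $\mathbb F_{Q_{D(\rho)}}[-|\rho|]\to Rp_*\mathbb F_F$ in the derived category of sheaves on $Q$. The sum

$$\bigoplus_\rho\mathbb F_{Q_{D(\rho)}}[-|\rho|]\longrightarrow Rp_*\mathbb F_F$$

is an isomorphism, as we check on stalks using (F2). Outside $p(F)$ both sides vanish. At a point of $p(F)$ whose set of strict inequalities is $J$, the nonzero summands are those with $D(\rho)\subseteq J$, and they map to the Schubert basis of the fibre.

Restrict this isomorphism to $Q_J$, extend by zero and take cohomology. This gives

$$H^q[p^{-1}(Q_J)]\cong\bigoplus_\rho H^{q-|\rho|}[Q_{J\cup D(\rho)}]. \tag{2.5}$$

*Part 3.* A set $J$ cuts $\{1,\dots,f\}$ into blocks, of sizes $m_i$ say, and $\dim\mathrm{Fl}_J=\frac12(f^2-\sum m_i^2)$. Call $J$ *fine* if all $m_i\le d-j$. For $f=0$ this holds vacuously. Supersets of fine sets are fine.

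We claim that $H^*[Q_J]=0$ for every fine $J$. Suppose not. The group $O(k)$ acts freely on $Q_J$ through $W_1$, because $\operatorname{col}\beta=\mathbb R^k$ there. By Lemma 2.3, $h[Q_J]\ge\binom k2$.

The top Schubert class $s_\rho$ of $\mathrm{Fl}_J$ has $|\rho|=\dim\mathrm{Fl}_J$. It has $D(\rho)=J$, since proper subsets of $J$ give flag manifolds of smaller dimension. Formula (2.5) for the empty set computes $H^*[F]$, and its summand for this $\rho$ shows that $h[F]\ge h[Q_J]+\dim\mathrm{Fl}_J$. By (2.4),

$$h\ \ge\ kf+\binom k2+\tfrac12\Big(f^2-\sum_im_i^2\Big)=\tfrac12\Big(d^2-k-\sum_im_i^2\Big)\ \ge\ \pi(j).$$

The last step uses the partition of $d$ into $k$ ones and the $m_i$. This contradicts $\pi(j)>h$ and proves the claim.

By (2.5), $H^*[p^{-1}(Q_J)]=0$ for every fine $J$. This family of open sets is closed under intersection. By induction with the Mayer–Vietoris sequence, $H^*[\cdot]$ also vanishes on its union.

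This union is $R\cap F$. Indeed, an eigenvector of $W\in F$ that lies in $L^\perp$ is orthogonal to every $W^iL$, so it lies in $\mathbb R^f$. Hence $e(W)\ge j$ iff every eigenvalue of $W_2$ has multiplicity at most $d-j$. Thus $H^*[R\cap F]=0$, as required.

*Part 4.* For $e<d$, take a partition attaining $\pi(e)$. Let $W$ vanish on $L$ and have eigenvalues with these multiplicities on $L^\perp$. It has excess $e$, and its orbit is a flag manifold of dimension $\pi(e)$.

A weight of excess $d$ has no eigenvector in $L^\perp$, so $\operatorname{col}\beta(W)=\mathbb R^d$. Its orbit is then a copy of $O(d)$, of dimension $\binom d2=\pi(d)$. In both cases take the orbit as the solution set. □

Statements 1 and 3 together are an exact characterization. Fix $\mathcal S$, a number $h_0\ge0$ and a set $E$ of excess values. Every invariant problem with $h(\mathcal P(\mathcal S))\le h_0$ has a solution with excess in $E$ *if and only if* $E$ contains every attainable excess of price at most $h_0$.

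## 3. Representer Theorems without uniqueness

From now on $d=d(\mathcal S)$ is the least positive codimension of the instance spans, with $d=\infty$ if there is none. In the asymmetric case $\pi(e)\ge(d_i-1)+(d_i-2)+\dots+(d_i-e_i)$ for each $i$. In the symmetric case $\pi(1)=d-1$ and $\sum m_i^2\le d\max m_i$. So in all cases a nonzero excess with largest entry $\bar e$ satisfies

$$\pi(e)\ge d-1\qquad\text{and}\qquad\pi(e)\ge\bar e\,(d-1)/2. \tag{3.1}$$

For $d\ge2$, therefore, $\lfloor2h/(d-1)\rfloor$ adjoined vectors per side always suffice. We next show that these vectors can be prescribed, and that the coefficients depend only on labels and dot products.

**Theorem 3.1.** *Let $\mathcal P$ be rotationally invariant. For every $\mathcal S$ there is an excess $e$ with $\pi(e)\le h(\mathcal P(\mathcal S))$ for which the following holds. Adjoin to the instance matrices any vectors that raise their ranks by at least $e$, and call the results $\widehat X,\widehat Y$. Then some solution has the form*

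$$\widehat Xc,\qquad\widehat XC\widehat Y',\qquad\widehat XC\widehat X'+cI$$

*in the three cases, with coefficients that are a function of the labels and the kernel matrices $\widehat X'\widehat X$, $\widehat Y'\widehat Y$.*

*Proof.* Consider the asymmetric case. Take a solution $W$ as in statement 1 of Theorem 2.6, with excess $e$. An element of $G$ moves $\operatorname{col}P_1W$ into $L_1^\perp\cap\operatorname{col}\widehat X$ and $\operatorname{col}P_2W'$ into $L_2^\perp\cap\operatorname{col}\widehat Y$. The image of $W$ is again a solution. Hence the set

$$\mathcal C=\{C:\widehat XC\widehat Y'\in\mathcal P(\mathcal S)\}$$

is nonempty. By invariance, $\mathcal C$ is unchanged when the instances and the adjoined vectors are rotated together. Matrices with equal kernel matrices are rotations of each other [WKZ14, Lemma 2.2]. So $\mathcal C$ is a function of the labels and kernel matrices, and we choose one element for each value of these data.

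In the symmetric case, use Theorem 2.8 and move $\operatorname{col}P(W-cI)$, where $c$ attains the maximum in Definition 2.7. The rest is the same. □

Following [WKZ14], an algorithm is *kernelizable* if its output depends only on the labels and the kernel matrices of the examples together with the next instance. A *linear* algorithm computes a weight from $\mathcal S$ and outputs $w'x$, $x'Wy$ or $x'Wx$. We say that it *solves* $\mathcal P$ if this weight always lies in $\mathcal P(\mathcal S)$.

**Theorem 3.2.** *Let $\mathcal P$ be rotationally invariant, let $Z=\mathcal P(\mathcal S)$, and let $Z_0$ be the set of solutions in kernel form (1.1).*

1. *If $h(Z)<d-1$, or if $Z$ is acyclic, then $Z_0$ is nonempty and carries the cohomology of $Z$.*
2. *If this hypothesis holds for every $\mathcal S$, then a kernelizable linear algorithm solves $\mathcal P$.*
3. *If $d>T^2+2$, then $Z_0$ carries the cohomology of $Z$ if and only if $h(Z)<d-1$.*

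*Proof.* If $h(Z)<d-1$, then $Z^*=Z_0$ by (3.1), and Theorems 2.6 and 2.8 apply. This includes acyclic $Z$ when $d\ge2$.

Let $d=1$. Then $Z_0$ is the common fixed set of the reflections in the instance spans, which are one or two commuting involutions. By Smith's theorem, the fixed set of an involution on an acyclic, finite-dimensional metrizable space is acyclic [Bre72, Ch. III, §7]. So $Z_0$ is acyclic, which completes statement 1.

For statement 2, choose the coefficients as in the proof of Theorem 3.1, with no adjoined vectors. The output, for instance $(x'X)C(Y'y)$, then involves only labels and dot products.

For statement 3, the weights in kernel form lie in a linear space of dimension at most $T^2+1$. If $Z_0$ carries the cohomology, then $h(Z)=h(Z_0)\le T^2+1<d-1$. □

A kernelizable linear algorithm defines an invariant problem whose solution sets are points, and points are acyclic. So the "only if" directions of Theorems 2.5, 2.9 and 2.13 of [WKZ14] are the one-point case of statements 1 and 2, with the coefficients chosen as above.

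The condition $h(Z)<d-1$ is not necessary for the mere existence of one solution in kernel form, since $0$ can be added to any solution set. It is the weakest bound on $h$ that guarantees one, as the first examples below show.

## 4. Example applications

### Minor components and orthonormal embeddings:

Minimize $\sum_tx_t'Wx_t$ over orthogonal projections $W$ of rank $k$, where $1\le k\le d/2$. The solutions are the projections onto $k$-planes in $L^\perp$. They have excess $k$ and form a Grassmannian, so $h=k(d-k)=\pi(k)$. For $k=1$ we get $\mathbb{RP}^{d-1}$, with $h=d-1$ and no solution in kernel form.

For odd $d$, the space $\mathbb{RP}^{d-1}$ has the cohomology of a point over every field of characteristic other than 2. So the choice of mod 2 coefficients is essential.

Similarly, suppose that the right instances span $\mathbb R^m$ and that $m\le d_1$. Minimizing $\|X'W\|_F^2$ subject to $W'W=I$ gives all orthonormal $m$-frames in $L_1^\perp$. Here $e=(m,0)$ and $h=\pi(e)$, which equals $d-1$ for $m=1$.

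### Objectives with little negative curvature:

Let $\mathcal L(W,\mathcal S)$ be rotationally invariant and have a minimizer. Suppose it becomes convex after some homeomorphic change of variables, which need not respect rotations. Then its set of minimizers is contractible, and Theorem 3.2 applies. The Hessian gives another way to bound $h$ without knowing the solutions.

**Corollary 4.1.** *Let $\mathcal L$ be rotationally invariant, and let $\mathcal L(\cdot,\mathcal S)$ be $C^2$ with compact sublevel sets. Suppose its Hessian has at most $\nu$ negative eigenvalues at every point, where $\nu\ge1$. Then some global minimizer has price at most $\nu-1$. If $\nu<d$, the weights in kernel form carry the cohomology of every nonempty sublevel set.*

*Proof.* Sublevel sets are $G$-invariant, so it suffices to show $h(Z)\le\nu-1$ for nonempty $Z=\{\mathcal L\le a\}$. Fix $0<\eta<1$. Choose a closed ball $B\supseteq\{\mathcal L\le a+\eta\}$ and a number $b>a+1$ with $\mathcal L<b$ on $B$. Put $K=\{\mathcal L\le b+3\}$.

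Add a small positive multiple of $\|W\|_F^2$ to $\mathcal L$, and approximate the result in $C^2$ on $K$ by a smooth Morse function $\Phi$. We can arrange that $|\Phi-\mathcal L|<\eta/3$ on $K$ and that all critical points in $K$ have index at most $\nu$. Choose regular values $a_1\in(a+\eta/3,\,a+2\eta/3)$ and $a_2\in(b+1,\,b+2)$, and put $M_i=K\cap\{\Phi\le a_i\}$. Then

$$Z\subseteq\operatorname{int}M_1,\qquad M_1\subseteq\{\mathcal L<a+\eta\}\subseteq B\subseteq M_2\subseteq\operatorname{int}K.$$

Up to homotopy, $M_2$ arises from $M_1$ by attaching cells of dimension at most $\nu$ [Mil63, §3]. So $H^q(M_2)\to H^q(M_1)$ is onto for $q\ge\nu$. It factors through $H^q(B)=0$, hence $H^q(M_1)=0$. As $\eta\to0$ the sets $M_1$ form a neighbourhood basis of $Z$. Continuity of Čech cohomology gives $H^q(Z)=0$ for $q\ge\nu$. □

The bound $\nu<d$ is sharp. Let $\Pi$ project onto the span of vector instances, and take $\mathcal L(w)=(\|w\|^2-1)^2+2\|\Pi w\|^2$. Its Hessian is at least $-4(I-\Pi)$, so it has at most $d$ negative eigenvalues. Its minimizers are the unit vectors orthogonal to the instances.

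### Forward algorithms:

A second question in [WKZ14] concerns algorithms whose weight may also use the current unlabeled instance. If the vectors of that instance lie outside the respective spans, they supply one adjoined column per side.

Let $d\ge4$. An excess with an entry of at least 2 costs at least $2d-3$ in the asymmetric case and $2d-4$ in the symmetric case. So if $h$ is below these values, Theorem 3.1 gives a solution built from the labeled instances and the unlabeled one, with coefficients determined by the labels and the augmented kernel matrices. The examples above with $m=2$ and $k=2$ show that both values are sharp. One unlabeled instance thus roughly doubles the range of $h$ that can be handled.

## 5. Conclusion

We replaced the uniqueness assumption of [WKZ14] by a trade-off that holds for every rotationally invariant problem in finite dimension. The top cohomological degree of the solution set bounds the number of vectors needed beyond the instances, and the bound is optimal in all three cases. Below degree $d-1$ the kernel form suffices.

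Our theorems establish existence and say nothing about running time. It is open which solution sets allow the coefficients to be found efficiently. A second question is whether the counterexample of the appendix can be made compact and semialgebraic.

## A. Tensor product instances of higher order

Let $k_1,\dots,k_s\ge1$. Instances of *format* $(k_1,\dots,k_s)$ are tensors $x_1^{\otimes k_1}\otimes\dots\otimes x_s^{\otimes k_s}$, with one orthogonal group for each $x_i\in\mathbb R^{n_i}$. Weights lie in $\bigotimes_i\operatorname{Sym}^{k_i}(\mathbb R^{n_i})$, and a linear algorithm outputs the inner product of its weight with the next instance. Section 2 treats the formats $(1)$, $(1,1)$ and $(2)$. Define $L_i$, $d_i$ and $P_i$ as before.

**Theorem A.1.** *If all $k_i=1$, then statements 1 and 2 of Theorem 2.6 hold, where $e_i$ is the rank of $P_i$ times the $i$-th unfolding of the weight, and*

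$$\pi(e)=\sum_ie_i(d_i-e_i)+\binom{\max_ie_i}2.$$

*For every other format except $(2)$, and for suitable dimensions, there is a rotationally invariant problem with closed contractible solution sets that no kernelizable linear algorithm solves. The failure occurs at arbitrarily large $d$.*

*Proof.* For the first claim, repeat the proof of Theorem 2.6 with $s$ applications of Lemma 2.4.

For the second we use the mapping telescope construction of Conner and Montgomery, which rests on a map of Floyd ([CM62], see also [Bre72, Ch. I]). Assume $k_1\ge2$. Choose $\mathcal S$ with all $\dim L_i=2$ and all $d_i=d\equiv3\pmod4$. The weight space contains

$$\operatorname{Sym}^2(L_1^\perp)\otimes\operatorname{Sym}^{k_1-2}(L_1)\otimes\bigotimes_{i>1}\operatorname{Sym}^{k_i}(L_i).$$

The group $G$ acts trivially on all factors after the first, and their product has dimension at least 2. So the weight space contains the pairs of symmetric $d\times d$ matrices, with $G$ acting by simultaneous conjugation.

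Let $\Sigma$ be the unit sphere of traceless symmetric $d\times d$ matrices. For $A\in\Sigma$ the matrix $A^2$ is not scalar, because an odd number of eigenvalues $\pm\lambda\ne0$ cannot sum to zero. Let $\varphi(A)\in\Sigma$ be the normalized traceless part of $A^2$. The map $\varphi$ is equivariant and satisfies $\varphi(-A)=\varphi(A)$. The dimension $d(d+1)/2-2$ of $\Sigma$ is even, so the antipodal map has degree $-1$. Hence $\varphi$ has degree zero and is null-homotopic.

For integers $j\ge0$, numbers $u\in[0,1]$ and matrices $A\in\Sigma$, let $(A_1,A_2)$ be the pair $((1-u)A,\ u\varphi(A))$ if $j$ is even, and this pair reversed if $j$ is odd. Let $Z$ consist of all points

$$\big((j+u)I+A_1,\ A_2\big).$$

The trace of the first component determines $j+u$. For $u<1$ the point also determines $A$, and the parameters $(j,1,A)$ and $(j+1,0,\varphi(A))$ give the same point. So $Z$ is a closed, $G$-invariant copy of the infinite mapping telescope of $\varphi$. It is contractible because $\varphi$ is null-homotopic. It has no $G$-fixed point, because $A_1$ and $A_2$ are traceless and never both zero.

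Extend $Z$ to an invariant problem as in Section 2. The instances span the weight space, so the weight of a kernelizable linear algorithm on $\mathcal S$ is fixed by $G$. It therefore cannot lie in $Z$. □
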